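\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand\F{\mathbb F}
\newcommand\E{\mathbf E}
\newcommand\h{\mathbf h}
\newcommand\I{\mathbf I}
\newcommand\T{\mathcal T}
\newcommand\Lin{\mathcal L}
\newcommand\ZY{\mathcal Z}
\newcommand\aent{\overline{\Gamma}{}^*}
\newcommand\eps{\varepsilon}

\begin{document}
\title{\bf The volume of the entropy region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polymatroids on $n$ elements with singleton ranks at most one form a polytope
of dimension $d=2^n-1$. It is shown that, as $n\to\infty$, the entropic ones
fill a fraction of its volume between $(1/2-o(1))^d$ and $(10/11+o(1))^d$.
The upper bound uses only inequalities that come from one-adhesivity, and the
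lower bound holds already for linear polymatroids. Thus all other information
inequalities together change the exponent by at most a constant factor. The
lower bound rests on a construction: if the ranks of the $k$-element sets of
a uniform matroid of rank $k$ are lowered by arbitrary amounts between $0$ and
$1/4$, the result is linear. The construction also realizes every $k$-uniform
access structure with information ratio at most $4$, for secrets of length
doubly exponential in $n$.
\end{abstract}

\noindent{\it Keywords:} polymatroid, entropy function, adhesive polymatroid,
information inequality, volume, secret sharing

\noindent{\it Classification:} 05B35, 94A17, 52A38, 94A62

\section{Preliminaries}

Throughout, $N$ is a set of $n$ elements and $d=2^n-1$. A \emph{polymatroid}
on $N$ is a monotone submodular set function $f$ with $f(\emptyset)=0$. Its
values on the non-empty subsets make it a point of $\mathbb R^d$. As in
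\cite{csirmaz}, unions are written by juxtaposition, and
$$
 f(A,B|K)=f(AK)+f(BK)-f(ABK)-f(K),\qquad f(A|K)=f(AK)-f(K).
$$
The cone $\Gamma_n$ of polymatroids is defined by the basic inequalities
$f(i,j|K)\ge0$, for distinct $i,j\notin K$, and $f(i|N{-}i)\ge 0$.
Logarithms are natural, and $c^+$, $c^-$ denote the positive and negative part
of a real number $c$.

\subsection{Linear, entropic, and adhesive polymatroids}

A polymatroid is \emph{representable} over a field if there are subspaces
$V_i$ of a vector space with $f(A)=\dim\sum_{i\in A}V_i$. Non-negative
combinations of polymatroids representable over finite fields are called
\emph{linear}, and form the cone $\Lin_n$. They satisfy the Ingleton
inequality \cite{ingleton}
\begin{equation}\label{eq:ing}
 f[a,b,x,y|K]:=-f(a,b|K)+f(a,b|xK)+f(a,b|yK)+f(x,y|K)\ge0
\end{equation}
for all distinct $a,b,x,y\notin K$. A polymatroid is \emph{entropic} if it
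lists the joint entropies of $n$ random variables with finite ranges. The
closure of the set of entropic polymatroids is the convex cone $\aent_n$ of
\emph{almost entropic} polymatroids. Its interior points are entropic
\cite{twocon}, so the two notions cannot be told apart by volume.

Two polymatroids on $MX$ and $MY$ are \emph{adhesive} if they have a common
extension $f$ with $f(X,Y|M)=0$. The notion is due to Mat\'u\v s
\cite{adhesive}. The \emph{one-adhesive} case, in which $Y$ is a single
element, was studied by Csirmaz \cite{csirmaz}. If the restriction of $f$ to
$Kabxy$ is adhesive over $Kab$ with a copy of its restriction to $Kabx$, then
$f$ satisfies the Zhang--Yeung inequality
\begin{equation}\label{eq:zy}
 f[a,b,x,y|K]+f(a,b|xK)+f(a,x|bK)+f(b,x|aK)\ge0,
\end{equation}
see \cite{zy} and \cite[Sections 2 and 4]{csirmaz}. Almost entropic
polymatroids have this adhesivity property. Writing $\ZY_n$ for the cone of
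polymatroids that satisfy every instance of (\ref{eq:zy}), we have
$$
   \Lin_n\subseteq\aent_n\subseteq\ZY_n\subseteq\Gamma_n .
$$

Repeated gluing yields infinitely many further inequalities \cite{infinite},
and an exact description of $\aent_n$ is out of reach. The cone is not
semialgebraic in general \cite{semialg}, membership in it is undecidable
\cite{yashfe}, and so is the validity of a linear inequality on it, even for
a suitable fixed $n$ \cite{chen}. These results do not say how \emph{large}
the cone is. That is the question considered here: how much of $\Gamma_n$ is
removed by one-adhesivity, and how much more can be removed by anything else?

\subsection{Volume}

A polymatroid is \emph{normalized} if $f(i)\le1$ for all $i\in N$. The
\emph{width} of a convex cone $\mathcal C\subseteq\Gamma_n$ is
$$
   w(\mathcal C)=\big(\operatorname{vol}\,\{f\in\mathcal C: f
   \text{ is normalized}\}\big)^{1/d},
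$$
the side of a cube with the same volume. The natural unit for it is
$$
   v_n=\prod_{k=1}^n\beta_k^{\,\beta_k},\qquad\text{where }
   \beta_k=\frac1d\binom nk .
$$
Note that $\sum_k\beta_k=1$ and $v_n^d=\prod_{A\ne\emptyset}\beta_{|A|}$. As
$-\log v_n$ is the entropy of a distribution on $n$ points, $v_n\ge1/n$. This
distribution is the binomial one with its atom at zero removed, so
$v_n\sim\sqrt{2/(\pi e n)}$.

\begin{theorem}\label{thm:main}
As $n\to\infty$, we have $w(\Gamma_n)=(\frac12+o(1))\,v_n$ and
$$
  \tfrac14\,v_n\le w(\Lin_n)\le w(\aent_n)\le w(\ZY_n)
  \le(\tfrac5{11}+o(1))\,v_n .
$$
Moreover, $w(\Lin_n)\le(\frac25+o(1))\,v_n$.
\end{theorem}

Hence a uniformly random normalized polymatroid is entropic with probability
between $(1/2-o(1))^d$ and $(10/11+o(1))^d$. The same bounds hold for every
convex cone between $\Lin_n$ and $\ZY_n$. In particular, they survive the
addition of any set of information inequalities to (\ref{eq:zy}), however
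these are proved.

Volumes were used in \cite{dfz} to compare bounds on the entropy region of
four variables. We know of no earlier estimate, from either side, of the form
$C^{-d}$ with a constant $C>1$. For comparison, consider the standard inner
bound, the cone spanned by the matroids $r_A(B)=\min\{1,|A\cap B|\}$. These
matroids form a basis of the integer lattice, see
\cite[Section 1.1]{csirmaz}, and the coefficients of a normalized combination
add up to at most $n$. So this cone has width at most $en/d$, which is
exponentially smaller than $v_n$.

Theorem \ref{thm:main} determines the logarithm of the probability up to a
constant factor. It does not determine the constant.

\begin{problem}\rm
Do $w(\Lin_n)/v_n$ and $w(\aent_n)/v_n$ converge? If so, are the two limits
different?
\end{problem}

The lower bound is proved in Section \ref{sec:linear} and the upper bounds in
Section \ref{sec:volume}. Section \ref{sec:appl} applies the construction to
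information inequalities, amalgams and secret sharing.

\subsection{Boxes of polymatroids}

For $1\le k\le n$ let $u_k(A)=\min\{k,|A|\}$ be the uniform matroid of rank
$k$. A polymatroid is \emph{symmetric} if the rank of a set depends only on
its size. Such a polymatroid is given by a concave non-decreasing sequence, so
it has the form
$$
   g=\sum_{k=1}^n\lambda_ku_k,\qquad\lambda_k\ge0 .
$$
Here $g(i,j|K)=\lambda_{|K|+1}$, $g(i|N{-}i)=\lambda_n$, and
$g(i)=\sum_k\lambda_k$. Symmetric polymatroids are linear, so no non-Shannon
inequality is needed to describe them, see \cite{chenyeung}. We look at the
boxes that have such a polymatroid as their top corner. All set functions
below vanish on the empty set.

\begin{lemma}\label{lem:shannonbox}
If $\,0\le\delta(A)\le\lambda_{|A|}/2$ for all non-empty $A$, then $g-\delta$
is a polymatroid.
\end{lemma}
\begin{proof}
We have $(g-\delta)(i,j|K)\ge\lambda_{|K|+1}-\delta(iK)-\delta(jK)\ge0$, and
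$(g-\delta)(i|N{-}i)\ge\lambda_n-\delta(N)\ge0$.
\end{proof}

The first estimate in the proof is an equality when $\delta$ vanishes on $K$
and $ijK$. Thus $1/2$ cannot be increased on any level $k<n$ with
$\lambda_k>0$.

\section{Linear polymatroids near a uniform matroid}\label{sec:linear}

This section shows that the box of Lemma \ref{lem:shannonbox}, with its sides
halved, consists of linear polymatroids. Lemma \ref{lem:pair} encodes an
arbitrary family of sets in the position of two subspaces. Theorem
\ref{thm:construction} distributes this encoding among the elements of $N$.

The device in the lemma is to use one coordinate for every Boolean function,
and to pair two functions when they differ by a given one. It comes from the
amortized branching programs of Potechin \cite{potechin} and the protocols for
conditional disclosure of secrets in \cite{aarv,aa}. The theorem combines it
with polynomial evaluation as in Shamir's scheme \cite{shamir}, taking
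commuting operators as evaluation points.

\begin{lemma}\label{lem:pair}
Let $\T$ be a family of non-empty subsets of $N$, and put $D=2^{2^n}$. Over
any field there are a $D$-dimensional space $V$, subspaces $P,Q$ of dimension
$D/2$, and commuting linear involutions $T_i$ of $V$ for $i\in N$, such that
the products $T_K=\prod_{i\in K}T_i$ satisfy
$$
  \dim(T_KP\cap Q)=\begin{cases}D/4&\text{if }K\in\T,\\
                                 0&\text{otherwise.}\end{cases}
$$
\end{lemma}
\begin{proof}
Let $V$ have a basis vector $e_\omega$ for each function $\omega$ from the
subsets of $N$ (the empty set included) to $\mathbb Z_2$. Define
$T_ie_\omega=e_{\omega'}$, where $\omega'(A)=\omega(A\mathbin{\triangle}\{i\})$.
These maps are commuting involutions. Let $P$ be spanned by the $e_\omega$
with $\omega(\emptyset)=0$. Then $T_KP$ is spanned by the $e_\omega$ with
$\omega(K)=0$.

Let $\gamma$ be the function that is $0$ on $\T$ and $1$ elsewhere. Since
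$\gamma(\emptyset)=1$, the functions fall into $D/2$ pairs
$\{\omega,\omega+\gamma\}$. Let $Q$ be spanned by the vectors
$e_\omega+e_{\omega+\gamma}$. These vectors have disjoint supports, so
$T_KP\cap Q$ is spanned by those for which both $\omega$ and $\omega+\gamma$
vanish at $K$. There are $D/4$ such pairs if $\gamma(K)=0$, and none if
$\gamma(K)=1$.
\end{proof}

\begin{theorem}\label{thm:construction}
Let $1\le k\le n$, let $\T$ be any family of $k$-element subsets of $N$, and
let $1_\T$ be its indicator function. Then $D\cdot(u_k-\frac14 1_\T)$ is
representable over every field $\F$ with more than $2n$ elements.
\end{theorem}
\begin{proof}
Take $V$, $P$, $Q$ and $T_i$ from Lemma \ref{lem:pair}. Choose non-zero
$\alpha_i\in\F$ with pairwise different squares, and put $L_i=\alpha_iT_i$.
These operators commute. For $i\ne j$ the difference $L_i-L_j$ is invertible,
because $(L_i-L_j)(L_i+L_j)$ is the non-zero scalar $\alpha_i^2-\alpha_j^2$.

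For a polynomial $\phi=\sum_r t^r\phi_r$ with coefficients in $V$, define
$\phi(L_i)=\sum_rL_i^r\phi_r$. Division by $t-L_i$ leaves the remainder
$\phi(L_i)$. If $\phi=(t-L_i)\psi$, then $\phi(L_j)=(L_j-L_i)\psi(L_j)$ by
commutativity. It follows by induction that $\phi(L_i)=0$ for all $i\in K$ if
and only if
\begin{equation}\label{eq:factor}
   \phi=\prod_{i\in K}(t-L_i)\cdot\psi
\end{equation}
for some polynomial $\psi$. The product is monic, so $\psi$ is unique, and
its degree is $|K|$ less than that of $\phi$.

Let $W$ be the space of polynomials $\phi$ of degree at most $k$ with
$\phi_k\in P$ and $\phi_0\in Q$. Then $\dim W=kD$. Let $V_i$ be the subspace
of the dual of $W$ spanned by the coordinates of the map
$\phi\mapsto\phi(L_i)$. The polymatroid represented by these subspaces is
$$
   f(K)=kD-\dim W_K,\qquad
   W_K=\{\phi\in W:\ \phi(L_i)=0\text{ for all }i\in K\}.
$$
If $|K|>k$, then $W_K=0$ by (\ref{eq:factor}), and $f(K)=kD$. Otherwise put
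$r=k-|K|$. The constant term of (\ref{eq:factor}) is a non-zero scalar
multiple of $T_K\psi_0$, and the coefficient of $t^k$ is $\psi_r$. So $W_K$ is
isomorphic to the space of polynomials $\psi$ of degree at most $r$ with
\begin{equation}\label{eq:ends}
   \psi_r\in P\qquad\text{and}\qquad T_K\psi_0\in Q .
\end{equation}
For $r\ge1$ the two conditions concern different coefficients. Hence
$\dim W_K=rD$ and $f(K)=|K|D$. For $r=0$ they concern the same vector, so
$\dim W_K=\dim(T_KP\cap Q)$. This is $D/4$ if $K\in\T$, and zero otherwise.
\end{proof}

For example, a sparse paving matroid $f$ of rank $k\ge1$ equals $u_k-1_\T$,
where $\T$ is its family of circuit-hyperplanes. Thus $f+3u_k$ is always
linear.

\begin{corollary}\label{cor:box}
Let $g=\sum_k\lambda_ku_k$ be a symmetric polymatroid. If
$\,0\le\delta(A)\le\lambda_{|A|}/4$ for all non-empty $A$, then $g-\delta$ is
linear.
\end{corollary}
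\begin{proof}
Let $\delta_k$ agree with $\delta$ on the $k$-element sets and vanish
elsewhere. It is a convex combination of functions $\frac14\lambda_k1_\T$.
By Theorem \ref{thm:construction} each $\lambda_ku_k-\delta_k$ is linear, and
so is their sum.
\end{proof}

\begin{corollary}\label{cor:lower}
For every $n$ we have $w(\Gamma_n)\ge v_n/2$ and $w(\Lin_n)\ge v_n/4$.
\end{corollary}
\begin{proof}
Take $\lambda_k=\beta_k$. The boxes of Lemma \ref{lem:shannonbox} and
Corollary \ref{cor:box} then consist of normalized polymatroids. Their volumes
are $(v_n/2)^d$ and $(v_n/4)^d$.
\end{proof}

\section{Local inequalities and volume}\label{sec:volume}

This section bounds the width of the cone cut out by all conditional instances
of one fixed inequality. We choose a point of the normalized part at random,
and reveal a sparse random sample of its coordinates. The other coordinates
then become nearly independent on small subcubes. So the inequality must hold
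at the worst corner of the box formed by their likely ranges.

The chain rule in random order is used as in \cite{radha}, and the
decorrelation step is the pinning argument of \cite{montanari,rt}. Entropy
methods were used in \cite{kmps} to show that the volume of the metric
polytope is likewise governed by a box.

Fix $m\ge2$ and real coefficients $c_I$ for $I\subseteq[m]=\{1,\dots,m\}$.
Put $q_j=\sum_Ic_I\min\{j,|I|\}$. We call $c$ \emph{admissible} if
$\sum_Ic_I=0$, $q_m=0$, and $q_1,\dots,q_{m-1}$ are non-negative and not all
zero. In that case set
$$
   p=\sum_Ic_I^+=\sum_Ic_I^-,\qquad q=q_1+\dots+q_{m-1}.
$$
A \emph{frame} $F=(K,i_1,\dots,i_m)$ consists of a set $K\subseteq N$ and
distinct elements outside $K$. Its \emph{vertices} are the sets
$F_I=K\cup\{i_j:j\in I\}$, and $\mathcal V_F$ is the family of all vertices.
Let
$$
  c_F(f)=\sum_Ic_If(F_I),\qquad
  \mathcal C_n=\{f\in\Gamma_n:\ c_F(f)\ge0\text{ for every frame }F\}.
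$$

\begin{theorem}\label{thm:upper}
If $c$ is fixed and admissible, then $w(\mathcal C_n)\le(q/p+o(1))\,v_n$ as
$n\to\infty$.
\end{theorem}

The proof needs a sampling lemma. A \emph{$\rho$-sample} is a random family
that contains each non-empty subset of $N$ independently with probability
$\rho$. Put $\tau=(\log n)^{-2}$.

\begin{lemma}\label{lem:sample}
Fix $m$ and $I\subseteq[m]$. Let $n$ be large and $n/3\le|A|\le2n/3$. With
probability at least $1-e^{-\sqrt n}$, a $\tau$-sample contains
$\mathcal V_F-\{A\}$ for some frame $F$ with $F_I=A$. Given this event, a
uniformly chosen such frame is uniformly distributed over all frames with
$F_I=A$.
\end{lemma}
\begin{proof}
A frame with $F_I=A$ is obtained by choosing $i_j\in A$ for $j\in I$, and
$i_j\notin A$ for $j\notin I$. We can make $\lfloor n/(3m)\rfloor$ choices
using disjoint sets of elements. These frames share no vertex except $A$. The
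probability that all of them fail is at most
$(1-\tau^{2^m})^{\lfloor n/(3m)\rfloor}\le e^{-\sqrt n}$. For the second
claim, the permutations of $N$ that preserve $A$ act transitively on the
frames in question, and they preserve the distribution of the sample.
\end{proof}

We write $\h$ for differential entropy and $\I$ for mutual information. Two
standard bounds are used \cite{cover}: $\h(\xi)\le\log t$ if $\xi$ lies in an
interval of length $t$, and $\h(\xi)\le\log(2et)$ if $\E|\xi-\mu|\le t$ for a
constant $\mu$. We also use Gr\"unbaum's theorem \cite{grunbaum}: a closed
half-space that contains the centroid of a convex body contains at least
$1/e$ of its volume.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It is enough to consider those large $n$ for which
$w(\mathcal C_n)\ge(q/p)v_n$. Let $f$ be uniformly distributed on the
normalized part of $\mathcal C_n$. This is a convex body, invariant under the
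permutations of $N$. Consequently $0\le f\le n$, and
$$
   \E f=\sum_k\lambda_ku_k\qquad\text{with }\lambda_k\ge0
   \text{ and }\sum_k\lambda_k\le1 .
$$
Put $\xi_A=f(A)/\beta_{|A|}$. For a family $R$ let $\xi_R=(\xi_B:B\in R)$, and
write $R{-}A$ for $R-\{A\}$. The marginals of $\xi$ have bounded densities and
bounded supports, so their entropies are finite. Define
$$
   \Psi(\rho)=\frac1d\sum_{A\ne\emptyset}\E_R\,\h(\xi_A\mid\xi_{R-A}),
$$
where $R$ is a $\rho$-sample independent of $f$. This function is
non-increasing. Give the non-empty sets independent uniform labels from
$[0,1]$, and apply the chain rule in the order of the labels. Averaging gives
\begin{equation}\label{eq:integral}
   \log\frac{w(\mathcal C_n)}{v_n}=\frac{\h(\xi)}d
   =\int_0^1\Psi(\rho)\,\mathrm d\rho .
\end{equation}

Call a size $k$, and any set of that size, \emph{central} if
$|k-n/2|\le n^{2/3}$. By Hoeffding's inequality the number $Z$ of central sets
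satisfies $1-Z/d=O(e^{-2n^{1/3}})$. Each term in the definition of $\Psi$ is
at most $\log(n/\beta_{|A|})\le\log(nd)$. Hence the non-central sets
contribute at most $o(1)$ to $\Psi$, and
\begin{equation}\label{eq:crude}
   \Psi(\rho)\le\log(n/v_n)\le2\log n\qquad\text{for all }\rho .
\end{equation}

\medskip\noindent\emph{Step 1: a sparse sample locates the coordinates.}
Let $\rho\ge\tau$. Given $R$ and $\xi_{R-A}$, let $\mu_A$ be the conditional
mean of $\xi_A$, and let $\sigma_A$ be the conditional mean of
$|\xi_A-\mu_A|$. Suppose $A$ is central of size $k$. By Lemma
\ref{lem:sample} with $m=2$, except with probability $e^{-\sqrt n}$ the family
$R$ contains $A{-}i$, $A{-}j$ and $A{-}ij$ for some distinct $i,j\in A$. For
such an $R$, the value $f(A)$ differs from a function of $\xi_{R-A}$ by
$f(i,j|A{-}ij)$. This difference is non-negative and has mean
$\lambda_{k-1}$. Replacing that function by the conditional mean at most
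doubles the expected error, so
$$
   \E\sigma_A\le\big(2\lambda_{k-1}+ne^{-\sqrt n}\big)/\beta_k .
$$
There are $d\beta_k$ sets of size $k$. Therefore
\begin{equation}\label{eq:sigma}
   \E\sigma_A\le3\qquad\text{if $A$ is a uniformly random central set.}
\end{equation}
The conditional entropy of $\xi_A$ is at most $\log(2e\sigma_A)\le2\sigma_A$.
It follows that $\Psi(\rho)\le7$ for $\rho\ge\tau$.

\medskip\noindent\emph{Step 2: choosing the density of the sample.}
By (\ref{eq:integral}), (\ref{eq:crude}) and Step 1,
$$
   \log(q/p)\le2\tau\log n+\tfrac72+\tfrac12\Psi(\tfrac12),
$$
so $\Psi$ is bounded on $[\tau,1/2]$, uniformly in $n$. Put
$\rho_j=1-(1-\tau)^j$. For $1\le j\le\lceil\log n\rceil+1$ these numbers are
at least $\tau$ and are $O(1/\log n)$. Hence there is a
$j\le\lceil\log n\rceil$ with $\Psi(\rho_j)-\Psi(\rho_{j+1})=o(1)$. From now
on $\rho=\rho_j$, and $R$ is a $\rho$-sample. Splitting the integral
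(\ref{eq:integral}) at $\tau$ and $\rho$ gives
\begin{equation}\label{eq:reduce}
   \log\frac{w(\mathcal C_n)}{v_n}
   \le2\tau\log n+7\rho+(1-\rho)\Psi(\rho)=\Psi(\rho)+o(1).
\end{equation}
If $R'$ is an independent $\tau$-sample, then $R\cup R'$ is a
$\rho_{j+1}$-sample. So the choice of $j$ says that
\begin{equation}\label{eq:drop}
   \frac1d\sum_{A\ne\emptyset}
   \E_{R,R'}\,\I(\xi_A;\xi_{R'-A}\mid\xi_{R-A})=o(1).
\end{equation}

Choose a random frame $F$, independent of $R$ and $f$, by taking $K$ uniformly
among the central sets and then $i_1,\dots,i_m$ uniformly. For central $k$ and
$0\le r\le m$ we have $\beta_{k+r}/\beta_k=1+o(1)$, uniformly. Hence, for each
$I$, the vertex $F_I$ takes any given value with probability at most
$(1+o(1))/d$. In particular, its distribution is within total variation
distance $o(1)$ of the uniform distribution on central sets. Its size lies
between $n/3$ and $2n/3$. Given $F_I=A$, the frame is uniform among those with
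this property.

By Lemma \ref{lem:sample} and monotonicity of mutual information, the term of
such an $A$ in (\ref{eq:drop}) is at least half the average of
$\E_R\,\I(\xi_A;\xi_{\mathcal V_F-A}\mid\xi_{R-A})$ over these frames.
Consequently
\begin{equation}\label{eq:frame}
   \E_{F,R}\sum_{A\in\mathcal V_F}
   \I(\xi_A;\xi_{\mathcal V_F-A}\mid\xi_{R-A})=o(1).
\end{equation}

With probability at least $1-2^m\rho$, the sample $R$ contains no vertex of
$F$. In that case let $\Delta$ be the relative entropy of the conditional
distribution of $\xi_{\mathcal V_F}$, given the value of $\xi_R$, with respect
to the product of its marginals. By the chain rule, the mean of $\Delta$ over
$\xi_R$ is at most the sum in (\ref{eq:frame}). Fix $0<\eps<1/e$, and call the
triple $(F,R,\xi_R)$ \emph{good} if $R\cap\mathcal V_F=\emptyset$ and
$\Delta<\eps^{2^m}$. By Markov's inequality the triple is good with
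probability $1-o(1)$.

\medskip\noindent\emph{Step 3: the worst corner.}
Given $R$ and $\xi_{R-A}$, the vector $\xi$ is uniform on a section of a
convex body, and $\xi_A$ has a density. Let $\mu_A-\sigma_A^-$ and
$\mu_A+\sigma_A^+$ be its quantiles of order $\eps$ and $1-\eps$. Gr\"unbaum's
theorem gives $\sigma_A^-,\sigma_A^+\ge0$. Each of the two tails has
probability $\eps$, so
\begin{equation}\label{eq:tails}
   \sigma_A^-+\sigma_A^+\le\sigma_A/\eps .
\end{equation}

Take a good triple. Consider the event that $\xi_{F_I}$ lies in its lower tail
whenever $c_I>0$, and in its upper tail whenever $c_I<0$. Under the product of
the marginals this event has probability at least $\eps^{2^m}$. If its true
conditional probability were zero, we would have
$\Delta\ge-\log(1-\eps^{2^m})\ge\eps^{2^m}$. So the event occurs for some $f$
with $c_F(f)\ge0$, and therefore
$$
  \sum_I\beta_{|F_I|}\big(c_I^+\sigma^-_{F_I}+c_I^-\sigma^+_{F_I}\big)
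  \le\sum_Ic_I\beta_{|F_I|}\mu_{F_I}=\E\,[\,c_F(f)\mid F,R,\xi_R\,].
$$
The last expression is non-negative for every triple, good or not. Put
$\hat\sigma_A^\pm=\min\{\sigma_A^\pm,\eps^{-2}\}$, divide by $\beta_{|K|}$,
and take expectations. The truncated quantities are bounded. So the triples
that are not good contribute $o(1)$, and each $F_I$ can be replaced by a
uniformly random central set $A$ at a cost of $o(1)$. This gives
$$
   p\cdot\E(\hat\sigma_A^-+\hat\sigma_A^+)
   \le(1+o(1))\,\E\big[c_F(f)/\beta_{|K|}\big]+o(1).
$$
If $|K|=k$, then $c_F(u_l)$ equals $q_{l-k}$ for $0<l-k<m$, and is zero
otherwise. As $|K|=k$ has probability $d\beta_k/Z$ for central $k$,
$$
   \E\big[c_F(f)/\beta_{|K|}\big]
   =\frac dZ\sum_{k\text{ central}}\ \sum_{r=1}^{m-1}q_r\lambda_{k+r}
   \le(1+o(1))\,q .
$$
Thus, for a uniformly random central $A$,
\begin{equation}\label{eq:range}
   \E(\hat\sigma_A^-+\hat\sigma_A^+)\le q/p+o(1).
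\end{equation}

\medskip\noindent\emph{Step 4: from ranges to entropy.}
Split the conditional distribution of $\xi_A$ into the part between the two
quantiles and the rest. On the rest, the mean of $|\xi_A-\mu_A|$ is at most
$\sigma_A/(2\eps)$. With $H_2$ denoting the binary entropy function, the
entropy of the conditional distribution is therefore at most
$$
   H_2(2\eps)+(1-2\eps)\log(\sigma_A^-+\sigma_A^+)
   +2\eps\log(e\sigma_A/\eps).
$$
Since $\hat\sigma_A^-+\hat\sigma_A^+\ge
\min\{\sigma_A^-+\sigma_A^+,\eps^{-2}\}$, inequality (\ref{eq:tails}) gives
$$
   \log(\sigma_A^-+\sigma_A^+)
   \le\log(\hat\sigma_A^-+\hat\sigma_A^+)+\eps^2(\sigma_A^-+\sigma_A^+)
   \le\log(\hat\sigma_A^-+\hat\sigma_A^+)+\eps\sigma_A .
$$
Average over $R$, $f$ and central $A$. Jensen's inequality, (\ref{eq:sigma})
and (\ref{eq:range}) yield
$$
   \Psi(\rho)\le H_2(2\eps)+(1-2\eps)\big(\log(q/p)+3\eps\big)
   +2\eps\log(3e/\eps)+o(1).
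$$
Insert this in (\ref{eq:reduce}), let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are in Corollary \ref{cor:lower}. For the upper bounds we
expand the submodular inequality, (\ref{eq:ing}) and (\ref{eq:zy}), writing
$A$ in place of $f(AK)$:
$$
\begin{array}{l|cc}
 \text{expression}&p&q\\\hline
 a+b-ab-\emptyset&2&1\\
 ab+ax+bx+ay+by-a-b-xy-abx-aby&5&2\\
 3ab+3ax+3bx+ay+by-2a-2b-x-xy-4abx-aby&11&5
\end{array}
$$
All three are admissible. The only non-zero $q_j$ is $q_1$ in the first line,
and $q_2$ in the other two. The corresponding cones $\mathcal C_n$ are
$\Gamma_n$, a cone containing $\Lin_n$, and $\ZY_n$. Theorem \ref{thm:upper}
gives the three bounds.
\end{proof}

The result is the same if polymatroids are normalized by $f(N)\le n/2$,
except that $1/4$ becomes $1/4-o(1)$. Indeed, the boxes of Corollary
\ref{cor:lower} satisfy $f(N)\le\sum_kk\beta_k=(1+o(1))n/2$. Besides convexity
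and symmetry, the proof of Theorem \ref{thm:upper} needs only that $f\le n$,
and that the $\lambda_k$ with $k\ge n/2-n^{2/3}-1$ add up to at most $1+o(1)$.
The latter follows from $\sum_kk\lambda_k\le n/2$.

\section{Further consequences}\label{sec:appl}

The construction of Section \ref{sec:linear} restricts the coefficients of
every information inequality. It also shows that a correction of polynomial
size makes any polymatroid linear, and it gives a secret sharing scheme.

\subsection{Inequalities and amalgams}

\begin{corollary}\label{cor:coeff}
Suppose that $\sum_Ac_Af(A)\ge0$ for all linear polymatroids on $N$, as is the
case for every information inequality. Then for each $1\le k\le n$,
$$
   \sum_{|A|=k}c_A^+\le4\sum_Ac_A\min\{k,|A|\}.
$$
\end{corollary}
\begin{proof}
Evaluate the inequality at $u_k-\frac141_\T$, where $\T$ consists of the
$k$-element sets with a positive coefficient.
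\end{proof}

The submodular inequalities already require the constant $2$ here. Next put
$s=u_1+\dots+u_n$, so that $s(i)=n$.

\begin{corollary}\label{cor:correct}
If a set function $\varphi$ has all its values in $[0,1]$, then $4s-\varphi$
and $4s+\varphi$ are linear.
\end{corollary}
\begin{proof}
The first claim is Corollary \ref{cor:box} with $\lambda_k=4$. The second
follows from it, since $4s+\varphi=u_1+\big(4s-(u_1-\varphi)\big)$.
\end{proof}

In \cite[Section 1.1]{csirmaz}, individual ranks of linear polymatroids are
adjusted by adding combinations of the matroids $r_A$. The loss there is
exponential in $n$. Corollary \ref{cor:correct} makes such adjustments with
polynomial loss. It also compares the shapes of the regions.

\begin{corollary}\label{cor:homothety}
Let $\mathcal P$ be the polytope of normalized polymatroids. With
$\theta=1/(4n^2+1)$ and $g=s/n\in\mathcal P$, every member of
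$(1-\theta)g+\theta\mathcal P$ is linear. On the other hand, if $n\ge4$,
$g\in\mathcal P$, $0\le\theta\le1$, and
$(1-\theta)g+\theta\mathcal P\subseteq\ZY_n$, then $\theta\le10/(n-3)$.
\end{corollary}
\begin{proof}
For $f\in\mathcal P$, apply Corollary \ref{cor:correct} to $\varphi=f/n$. It
shows that $f+4n^2(s/n)$ is linear, which is the first claim.

For the second, average $g$ over the permutations of $N$. We may thus assume
$g=\sum_k\lambda_ku_k$ with $\sum_k\lambda_k\le1$. Choose $2\le k\le n-2$ with
$\lambda_k\le1/(n-3)$, and an instance of (\ref{eq:zy}) with $|K|=k-2$. Its
left hand side is $5\lambda_k$ at $g$. Let $\T$ consist of the five sets that
have a positive coefficient in it. Then $u_k-\frac121_\T\in\mathcal P$ by
Lemma \ref{lem:shannonbox}, and at this point the left hand side is
$5-11/2=-1/2$. Hence $\theta/2\le5\lambda_k$.
\end{proof}

Two linear polymatroids can agree on their common part and have no almost
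entropic amalgam \cite[Section 3.1]{csirmaz}. One fixed correction removes all
obstacles of this kind.

\begin{corollary}\label{cor:amalgam}
Let $N$ be the disjoint union of $M$, $X$ and $Y$. There is a linear
polymatroid $g$ on $N$, with singleton ranks at most $12n$, that has the
following property. If polymatroids $f_X$ on $MX$ and $f_Y$ on $MY$ agree on
$M$ and have all ranks at most one, then $f_X+g|_{MX}$ and $f_Y+g|_{MY}$ have
a linear adhesive extension.
\end{corollary}
\begin{proof}
Regard a set function on $L\subseteq N$ as a set function on $N$ through
$A\mapsto A\cap L$. This preserves linearity. Let $s_L$ be the polymatroid $s$
for the ground set $L$, and put $g=4(s_{MX}+s_{MY}+s_M)$. If $f_M$ is the
common restriction, then $f=g+f_X+f_Y-f_M$ is linear by three applications of
Corollary \ref{cor:correct}. It has the required restrictions. Each of its
summands ignores either $X$ or $Y$, so $f(X,Y|M)=0$.
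\end{proof}

\subsection{Secret sharing}

In a \emph{perfect secret sharing scheme} each element of $N$ receives a
share. The shares of a qualified set determine the secret, and those of an
unqualified set are independent of it. The \emph{information ratio} is the
length of the longest share divided by the length of the secret. An access
structure is \emph{$k$-uniform} if all sets smaller than $k$ are unqualified
and all sets larger than $k$ are qualified. On the $k$-element sets it is
arbitrary.

For such structures and long secrets, Applebaum and Arkis \cite{aa} obtained
an information ratio that is independent of $n$ but exponential in $k$. This
was improved to $O(k^2)$ in \cite{abfnp}. The dependence on $k$ can be removed.

\begin{theorem}\label{thm:sharing}
Let $1\le k\le n$. Every $k$-uniform access structure on $N$ has a perfect
scheme with information ratio at most $4$. The scheme is linear over any
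prescribed finite field $\F$ with $|\F|>2^n$, and its secret consists of
$2^{2^n-2}$ field elements.
\end{theorem}
\begin{proof}
Use the construction of Theorem \ref{thm:construction}, with $\T$ the family
of unqualified $k$-element sets. For $K\in\T$ the subspace $P_K=P\cap T_KQ$
has dimension $D/4$. A vector space over $\F$ is not the union of $2^n$ proper
subspaces. So we can build, one basis vector at a time, a common complement
$P'$ in $P$ of all the $P_K$, with $\dim P'=D/4$.

The dealer picks $\phi\in W$ uniformly. The share of $i$ is $\phi(L_i)$, which
consists of $D$ field elements. The secret is the class of the top coefficient
$\phi_k$ in $P/P'$, which consists of $D/4$ field elements.

The shares of a set $K$ determine exactly the coset $\phi+W_K$. If $K$ is
qualified, then $W_K=0$, so they determine the secret. Suppose $K$ is
unqualified. By (\ref{eq:ends}), the top coefficients of the members of $W_K$
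fill $P$ when $|K|<k$, and fill $P_K$ when $K\in\T$. In both cases $W_K$ maps
onto $P/P'$. Hence the secret is uniform on every coset of $W_K$, and so is
independent of the shares of $K$.
\end{proof}

In particular, no lower bound above $4$ for a uniform access structure can
follow from adhesivity, however often it is iterated, or from any other
information inequality.

\end{document}
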